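# Vertical Federated Feature Screening: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Feature Screening (VFS) scores each feature by a two-sample U-statistic, computed from all cases and a Bernoulli subsample of the controls. The main theorem of Yin, Wang, Zhu, Zhu and Huang gives a convergence rate, screening consistency, and a model size bound for these scores. We give a short, self-contained proof of all three. Given that a score is too large, all of its kernel terms have the same conditional mean, so Jensen's inequality bounds the probability of that event in one line. We need no truncation, no permutation representation, and no quoted concentration inequality. We work under the original conditions, which include sub-exponential features and a limit on class imbalance. We also state two requirements that appear only in the original proof: a kernel of at most linear growth and, for consistency, a threshold sufficiently below the weakest signal. The resulting bounds imply the original ones and hold for every fixed positive subsample ratio.

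## 1 Introduction

In vertical federated learning, one institution holds the labels of a group of individuals while others hold their features. Joint computation is encrypted and expensive, so it pays to discard irrelevant features early. Yin et al. [12] introduced VFS for this purpose. They allow the number of features $p$ to be very large and the number of cases $n_1$ to be a vanishing fraction of the sample size $n$. Their main result, [12, Theorem 1], bounds the probability that a screening statistic errs by at least $n_1^{-\kappa}$ by

$$O\left(\exp\{-C_1n_1^{1-2\gamma-2\kappa}\}+n\exp\{-C_2n_1^{\gamma}\}\right),$$

where $\log n=O(n_1^\gamma)$. It then deduces that the true features are retained and that the retained set is not too large.

However, the proof has many parts. It splits the kernel at a growing level and applies Hoeffding's inequality for two-sample U-statistics to the bounded piece. The mean and the sample value of the remaining piece each need an argument, and the multiplicative Chernoff bound controls the subsample. This note shows that symmetry gives a more direct route. Its contributions are as follows.

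**A direct argument.** We condition on the event whose probability is to be bounded. The dependence among the terms of the U-statistic then disappears in a single display, (3) below. The probabilistic inequalities used are those of Jensen and Markov and the union bound.

**The full theorem.** We recover all three conclusions under the conditions of [12], with the linear growth of the kernel and the restriction on the threshold that its proof uses. Appendix B shows that neither requirement can simply be deleted.

**Cleaner bounds.** Under these conditions, the term $n\exp\{-C_2n_1^\gamma\}$ drops out of the convergence and consistency bounds. The proof also covers every fixed subsample ratio $s>0$. The Chernoff step in [12] needs $s>1$, although the simulations there favor $s=1$.

## 2 Related works

**Feature screening.** Sure screening goes back to Fan and Lv [4]. The two-term bound above has the form obtained by truncation in Li, Zhong and Zhu [8]. Li, Li, Xia and Xu [9] obtain screening bounds without a truncation term by extending an inequality of Berk [1]. They consider one-sample U-statistics and assume an exponential moment for the kernel. Our passage from concentration to screening is the standard one, as in [5, 8, 12]. The limit laws used for group testing in VFS, [12, Theorem 2], are taken there from Huang, Wang and Zhu [7] and are not our subject.

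**Concentration of U-statistics.** The use of disjoint blocks of observations is due to Hoeffding [6, Section 5]. He represents a U-statistic as an average, over permutations, of means of independent terms. Pitcan [10, Theorems 4.4 and 5.2] gives a concise account covering two samples and sub-exponential kernels. The shortest route to [12, Theorem 1] that we can assemble from existing work uses these results, together with a conversion of feature tails into kernel moments and a bound on the subsample size. Table 1 compares it with ours. For a fixed subsample, the inequality we obtain is classical, and only its derivation is shorter.

**Conditioning on a symmetric event.** We borrow this idea from Csiszár [2], who conditions an i.i.d. sample on its empirical distribution lying in a convex set and argues by relative entropy. Here Jensen's inequality is enough. The power series estimate (2) is standard for sub-exponential variables; see [11, Section 2.7].

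## 3 Methodology

### 3.1 Notations and background

There are $n_0$ controls and $n_1$ cases, with $n=n_0+n_1$. The class sizes are treated as fixed. The $p$-dimensional observations are independent, and identically distributed within each class. Coordinates of the same observation may be dependent. We write $X_{j,i}$ for feature $j$ of observation $i$. The set of true features is $\mathcal F\subset\{1,\dots,p\}$, and $m=|\mathcal F|$.

Fix $s>0$, and assume $sn_1\leqslant n_0$. Control $i$ is selected when $\eta_i=1$, where the $\eta_i$ are i.i.d. Bernoulli$(sn_1/n_0)$ and independent of the data. The number of selected controls is $\tilde n_0=\sum_i\eta_i$.

### 3.2 Conditioning on the failure event

Let $T$ be a U-statistic with mean $\theta$, and let $A=\{T\geqslant\theta+u\}$. Reordering the observations within a class does not change $A$. Given $A$, every term of $T$ therefore has the same mean as $T$, which is at least $\theta+u$. In particular, this holds for any $k$ terms built from disjoint observations. Those terms were independent before conditioning, and an event that raises all $k$ of their means must have probability exponentially small in $k$. Appendix A carries this out.

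Table 1: Ingredients of the three routes. All finish with the same union bounds.

| Task | Proof in [12] | Route through [6, 10] | This note |
|---|---|---|---|
| Unbounded kernel | Truncation and two remainder estimates | Exponential moment | Exponential moment |
| Dependent terms | Hoeffding's U-statistic inequality, quoted | Permutation representation, convex domination, Chernoff bound in two regimes | Jensen's inequality given $A$ |
| Subsample size | Multiplicative Chernoff bound, quoted | A binomial tail bound | Markov's inequality for $2^{-\tilde n_0}$ |

## 4 Theoretical analysis of VFS

### 4.1 VFS statistics

Fix $m_0,m_1\geqslant1$ and a measurable kernel $h:\mathbb R^{m_0}\times\mathbb R^{m_1}\to\mathbb R$ that is symmetric within each group of arguments. The statistic of [12] is

$$\tilde T_j=\binom{\tilde n_0}{m_0}^{-1}\binom{n_1}{m_1}^{-1}\sum_{I_0,I_1}h\big((X_{j,i})_{i\in I_0};(X_{j,i})_{i\in I_1}\big).\tag{1}$$

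Here $I_0$ runs over the $m_0$-subsets of the selected controls and $I_1$ over the $m_1$-subsets of the cases. If $\tilde n_0<m_0$, the statistic may be given any value.

Let $H_j$ be the kernel evaluated at feature $j$ of $m_0$ fixed controls and $m_1$ fixed cases, and put $\tilde\theta_j=\mathrm EH_j$. As in [12, Appendix B.3], the set retained at threshold $\delta>0$ is

$$\hat{\mathcal F}=\{1\leqslant j\leqslant p:|\tilde T_j|>\delta\}.$$

### 4.2 Properties of VFS statistics

We use the following conditions, in which $c_1,c_2,c_3,L$ are positive constants.

(C1) **(Feature Distribution)** For all $j$ and $t>0$, $\ n^{-1}\sum_{i=1}^n\Pr\{|X_{j,i}|\geqslant t\}\leqslant c_1e^{-c_2t}$.

(C2) **(Feature Dimension)** $\log p=o(n_1^{1-2\gamma})$ for some $0<\gamma<1/2$.

(C3) **(Imbalance Restriction)** $\log n+\log p\leqslant c_3n_1^\gamma$.

(C4) **(Signal Separation)** $\min_{j\in\mathcal F}|\tilde\theta_j|-\max_{j\notin\mathcal F}|\tilde\theta_j|\geqslant2n_1^{-\kappa}$ for some $0<\kappa<1/2-\gamma$.

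(C5) **(Kernel Growth)** $|h(x)|\leqslant L(1+\|x\|_\infty)$ for all $x$.

Conditions (C1)–(C4) are those of [12]. The tail condition there may be read as applying to the pooled distribution of a feature or to each class separately. We adopt the pooled reading, which is the weaker assumption.

Condition (C5) enters [12] in Appendix B.2 and is used again in Appendix B.3. It appears there as the existence of $\alpha>0$ such that, for large $M$, $\|x\|_\infty<\alpha M$ implies $|h(x)|<M$. This is equivalent to (C5). It holds for all bounded kernels and for the distance covariance kernel used in the experiments of [12].

**Theorem 1 (Properties of VFS Statistics).** *Assume (C1)–(C5). There is a constant $C>0$, depending only on $c_1,c_2,c_3,L,s,m_0,m_1$, for which the following hold.*

*(1) Convergence Rate: for every $j$,*

$$\Pr\left\{|\tilde T_j-\tilde\theta_j|\geqslant n_1^{-\kappa}\right\}\leqslant4\exp\left\{-Cn_1^{1-2\gamma-2\kappa}\right\}.$$

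*(2) Screening Consistency: if $0<\delta\leqslant\min_{j\in\mathcal F}|\tilde\theta_j|-n_1^{-\kappa}$, then*

$$\Pr\left\{\mathcal F\not\subset\hat{\mathcal F}\right\}\leqslant4m\exp\left\{-Cn_1^{1-2\gamma-2\kappa}\right\}.$$

*(3) Model Size Bound: for every $\delta>0$,*

$$\Pr\Big\{|\hat{\mathcal F}|\leqslant\frac2\delta\sum_j|\tilde\theta_j|\Big\}\geqslant1-4p\exp\left\{-C\min\left(\delta^2n_1^{1-2\gamma},\,n_1\right)\right\}.$$

This contains [12, Theorem 1]. Parts (1) and (2) are the original bounds with their second term removed. By (C4), part (2) allows every $\delta\leqslant n_1^{-\kappa}$, including the value $\delta=n_1^{-\kappa}$ fixed in the original proof. Part (3) gives the original bound because

$$\exp\{-C\min(\delta^2n_1^{1-2\gamma},n_1)\}\leqslant\exp\{-C\delta^2n_1^{1-2\gamma}\}+n\exp\{-Cn_1^\gamma\}.$$

Condition (C2) is listed for comparison and is not used in the proof.

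**Remark 1 (Tails within each class).** Suppose the tail bound in (C1) holds in each class separately. The sum in (4) below can then be restricted to the $m_0+m_1$ arguments of $H_j$, so the scale $B$ defined there is a constant. Theorem 1 then holds with $\gamma$ replaced by $0$ in all three bounds, and (C3) is not needed.

## 5 Conclusion

For kernels of at most linear growth, the main theorem on VFS follows from an exponential moment bound, the symmetry of the failure event, and a one-line estimate for the subsample. Like the original proof, ours concerns the thresholding of individual features. It does not address the group tests that precede this step in the VFS algorithm. We have not optimized the constants.

## Appendix

Appendix A contains the complete proof. Appendix B gives examples concerning the hypotheses and the rate, and is not used in the proof.

## A Proof of theorem

### A.1 A useful lemma

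Put $\tau=\min\{s/(2m_0),\,1/m_1\}$ and $k=\lfloor\tau n_1\rfloor$, so that $m_0k\leqslant sn_1/2$ and $m_1k\leqslant n_1$.

**Lemma 1 (Deviation Bound).** *If $B>0$ satisfies $\mathrm Ee^{|H_j|/B}\leqslant2$, then for $0<u\leqslant1$,*

$$\Pr\{|\tilde T_j-\tilde\theta_j|\geqslant Bu\}\leqslant3e^{-ku^2/4}.$$

*Proof.* Write $T,\theta,H$ for $\tilde T_j,\tilde\theta_j,H_j$. We may assume $k\geqslant1$ and, after dividing $h$ by $B$, that $B=1$. Let $\lambda=u/2$. Since $\lambda\leqslant1$, the exponential series gives

$$\mathrm Ee^{\lambda H}\leqslant1+\lambda\theta+\lambda^2\,\mathrm E\big(e^{|H|}-1\big)\leqslant e^{\lambda\theta+\lambda^2}.\tag{2}$$

Fix a value of $\eta$ with $\tilde n_0\geqslant m_0k$, and let $\Pr_\eta$ and $\mathrm E_\eta$ refer to the law given $\eta$. Choose $k$ terms $Z_1,\dots,Z_k$ of the sum in (1) that use disjoint sets of observations. They are independent copies of $H$.

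Let $A=\{T\geqslant\theta+u\}$, and suppose $\Pr_\eta(A)>0$. Permutations of the selected controls and of the cases preserve both the law of the data and the event $A$, and they carry any term of (1) to any other. All terms therefore have the same mean given $A$. Since $T$ is their average, this mean is $\mathrm E_\eta[T\mid A]\geqslant\theta+u$. By Jensen's inequality given $A$, followed by independence and (2),

$$\Pr\nolimits_\eta(A)\,e^{k\lambda(\theta+u)}\leqslant\mathrm E_\eta\big[\mathbf 1_A\,e^{\lambda(Z_1+\dots+Z_k)}\big]\leqslant\big(\mathrm Ee^{\lambda H}\big)^k\leqslant e^{k(\lambda\theta+\lambda^2)}.\tag{3}$$

Thus $\Pr_\eta(A)\leqslant e^{-ku^2/4}$. Replacing $h$ by $-h$ gives the same bound for $\{T\leqslant\theta-u\}$.

For the remaining values of $\eta$, note that

$$\mathrm E\,2^{-\tilde n_0}=\Big(1-\frac{sn_1}{2n_0}\Big)^{n_0}\leqslant e^{-sn_1/2}\leqslant e^{-m_0k}.$$

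Markov's inequality gives $\Pr\{\tilde n_0<m_0k\}\leqslant(2/e)^{m_0k}\leqslant e^{-k/4}$. Adding the three bounds proves the lemma. □

### A.2 Proof of Theorem 1

*Proof.* Let $a=c_2/(2L)$. Using (C5) and then integrating the tail bound (C1), we get

$$\mathrm Ee^{a|H_j|}\leqslant e^{c_2/2}\sum_{i=1}^n\mathrm Ee^{c_2|X_{j,i}|/2}\leqslant e^{c_2/2}(1+c_1)\,n.\tag{4}$$

Write the right side as $2^r$, where $r\geqslant1$, and set $B=r/a$. Concavity of $x\mapsto x^{1/r}$ gives $\mathrm Ee^{|H_j|/B}\leqslant2$. Since $r=O(\log n)$, (C3) gives $B\leqslant Dn_1^\gamma$ for a constant $D\geqslant1$.

For $t>0$, apply Lemma 1 with $u=\min(t/B,1)$. As $k\geqslant\tau n_1-1$ and $3e^{1/4}<4$, we obtain, with $C=\tau/(4D^2)$,

$$\Pr\{|\tilde T_j-\tilde\theta_j|\geqslant t\}\leqslant4e^{-\tau n_1u^2/4}\leqslant4\exp\left\{-C\min\left(t^2n_1^{1-2\gamma},\,n_1\right)\right\}.\tag{5}$$

Part (1) is the case $t=n_1^{-\kappa}$.

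For part (2), a missed feature $j\in\mathcal F$ satisfies $|\tilde T_j|\leqslant\delta\leqslant|\tilde\theta_j|-n_1^{-\kappa}$, and hence $|\tilde T_j-\tilde\theta_j|\geqslant n_1^{-\kappa}$. Sum part (1) over the $m$ true features.

For part (3), suppose $|\tilde T_j-\tilde\theta_j|<\delta/2$ for all $j$. Every retained feature then has $|\tilde\theta_j|>\delta/2$, so $|\hat{\mathcal F}|\leqslant(2/\delta)\sum_j|\tilde\theta_j|$. Summing (5) at $t=\delta/2$ over the $p$ features bounds the probability that the supposition fails. □

## B Additional discussions

In the two examples below, $p=2$, $\mathcal F=\{1\}$ and $m_0=m_1=1$. The second feature is identically zero, and the first is zero on the controls. The event $\{\tilde n_0\geqslant1\}$ is independent of the data, and its probability tends to one as $n_1\to\infty$.

**Need for a kernel condition.** Take $n=n_1^2$ and $h(x;y)=e^{y/2}-e^{x/2}$, and let the first feature be standard exponential on the cases. Then $\tilde\theta_1=1$ and $\tilde\theta_2=0$, and (C1)–(C4) hold for large $n_1$. With probability $(3n_1)^{-2}$, the value $y$ of the first case satisfies $e^{y/2}\geqslant3n_1$. If also $\tilde n_0\geqslant1$, this forces $\tilde T_1-\tilde\theta_1\geqslant1$. The error probability thus decays at most polynomially in $n_1$, whereas the bound in [12, Theorem 1(1)] decays faster than any power. So (C1)–(C4) alone do not suffice, even for a continuous kernel.

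**Need for a threshold condition.** If $h$ is bounded and $\delta>\sup|h|$, then $\hat{\mathcal F}$ is empty whenever $\tilde n_0\geqslant m_0$. Screening consistency therefore cannot hold for arbitrary $\delta$.

**Sharpness of the rate.** Take $h(x;y)=y-x$, $b=n_1^\gamma$ and $n=\lceil n_1e^b\rceil$. On the cases, let the first feature be $1+b\xi_i$, with independent uniform signs $\xi_i$. Its pooled tail is at most $e^{-b}\mathbf 1\{t\leqslant1+b\}\leqslant e^{1-t}$, and (C1)–(C5) hold for large $n_1$. When $\tilde n_0\geqslant1$, we have $\tilde T_1-\tilde\theta_1=b\bar\xi$, where $\bar\xi$ is the mean of the signs.

The moderate deviation theorem [3, Theorem 3.7.1] gives $\log\Pr\{|\bar\xi|\geqslant x\}\sim-n_1x^2/2$ whenever $x\to0$ and $n_1x^2\to\infty$. Taking $x=n_1^{-\gamma-\kappa}$ yields

$$\Pr\{|\tilde T_1-\tilde\theta_1|\geqslant n_1^{-\kappa}\}\geqslant\exp\left\{-\left(\tfrac12+o(1)\right)n_1^{1-2\gamma-2\kappa}\right\}.$$

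Under the pooled condition (C1), the power of $n_1$ in Theorem 1(1) therefore cannot be increased.
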